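# Online Learning with Linearly Correlated Noise: High-Probability Regret and Applications to Private Prediction from Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tails of the regret in differentially private online learning against oblivious adversaries. In expectation, privacy is known to cost only an additive term that is polylogarithmic in the horizon $T$. We show that the same is true with high probability. This requires a new algorithm: under standard tuning, DP-FTRL pays a privacy cost of order $T^{1/3}$ with constant probability, however its Gaussian noise is correlated. Our method adds restarted prefix sums to DP-FTRL, and its analysis uses virtual sequences that restart at every time scale. For linear losses on the Euclidean ball and $\rho$-concentrated privacy, its regret is $\sqrt{2T}+O\big(\log T\sqrt{(d+\log(1/\beta))/\rho}\big)$ with probability $1-\beta$. This is optimal up to the factor $\log T$. For $N$ experts we obtain high-probability regret $\tilde O(\sqrt{T\log N}+\log^2N/\varepsilon)$ under pure privacy and $\tilde O(\sqrt{T\log N}+\log^{3/2}N/\sqrt\rho)$ under concentrated privacy.

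## 1 Introduction

A differentially private (DP) online learner publishes a decision in every round, and the whole sequence of decisions must reveal little about any one loss. The standard method, DP-FTRL, runs follow-the-regularized-leader on prefix sums perturbed by correlated noise [18, 24]. Agarwal and Singh [2] showed that, for linear losses fixed in advance, privacy then adds only $\mathrm{poly}(d,\log T)/\varepsilon$ to the expected regret. A recent preprint [25] obtains an additive cost of this kind for very large sets of experts as well.

A private learner is usually run once, since each repetition spends privacy, so the regret of a single run matters. The argument of [2] uses only the marginal law of the noise in each round, and therefore controls only the expectation (see also [16, Remark 4.1]). Without privacy, tail bounds usually come from algorithms that withstand adaptive adversaries. That route is closed here: with many experts, an adaptive adversary can force regret $\tilde\Omega(\min\{T,\sqrt T/\varepsilon\})$, and linear regret under pure DP [5, 21]. The known tail bound for DP-FTRL is $\tilde O(d^{1/4}\sqrt{T/\varepsilon})$ [18], in which privacy multiplies $\sqrt T$. To our knowledge, it has been open whether an additive polylogarithmic cost is possible with high probability.

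We answer this question positively. Our starting point is a technique that Koloskova et al. [20] developed for offline gradient descent with correlated noise. They compare the iterates with a noise-free *virtual sequence* that is periodically *restarted* at the real iterate, so that the noise can be accounted for one window at a time. Our contributions are the following.

- We show that changing the noise correlation does not repair DP-FTRL. In one dimension and under standard tuning, its regret is $\Omega(\min\{T,(T/\rho)^{1/3}\})$ with constant probability (Proposition 4.1).
- We build restarts into the algorithm and prove an exponential moment bound for its regret (Theorem 4.2). This determines the minimax high-probability regret on the Euclidean ball up to one factor of $\log T$ (Theorem 4.3).
- We apply the method to prediction from experts (Theorem 5.1). For Lipschitz losses in dimension $d$, this gives $\varepsilon$-DP regret $\tilde O(\sqrt{dT}+d^2/\varepsilon)$ with high probability. The bound of [25] for the same problem is $\tilde O(d^2\sqrt T+d^5/\varepsilon)$ in expectation.

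### 1.1 Related Work

**Correlated noise.** Tree aggregation [9, 13] and general matrix factorizations [12] release prefix sums with polylogarithmic error. Koloskova et al. [20] use their restart analysis to choose better factorizations for optimizing one smooth function. They do not study regret or its tails. We borrow their technique but use none of their theorems.

**Private online learning.** For experts, [17] gives regret $\tilde O(\sqrt{T\log N}/\varepsilon)$ under approximate DP. Algorithms that rarely switch [3, 5, 7] reach expected regret $\tilde O(\sqrt{T\log N}+T^{1/3}\log N/\varepsilon^{2/3})$. Bounds for small losses appear in [6, 21], where [6] uses the sparse vector technique. The principle that a polylogarithmic pool of experts suffices for near-optimal private regret is due to [25]. Section 5 follows this principle with a self-contained construction, and we claim no priority for the principle. Pools whose size is controlled by a geometric growth argument appear earlier in memory-bounded learning [23].

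**Tail bounds and tracking.** Altschuler and Talwar [4] settled the analogous high-probability question for learning with few switches. Our smoothed potentials follow [1]. The tracking layer in Section 5 uses dyadic covers [11] and a stack of learners that each lose almost nothing against the one below [19]. The sampling step is Clarkson's [10], in the form given in [15].

## 2 Background

In round $t\in[T]$ the learner picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ and then observes a loss vector $\ell_t$. The adversary is *oblivious*, meaning that the losses are fixed in advance. The regret is

$$\mathrm{Reg}(u)=\sum_{t=1}^T\langle \ell_t,x_t-u\rangle,\qquad \mathrm{Reg}=\max_{u\in\mathcal X}\mathrm{Reg}(u).$$

In prediction from experts, $\ell_t\in[0,1]^N$ and the learner picks one index $i_t$. Its regret is $\sum_t\ell_t(i_t)-\min_iL_T(i)$, where $L_t(i)=\sum_{s\le t}\ell_s(i)$.

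By padding with zero losses we assume $T=2^H$, with $H\ge1$ unless stated otherwise. A *window* of level $j\in\{0,\dots,H\}$ is a set of rounds $(k2^j,(k+1)2^j]$. Each round lies in $H+1$ windows. The notation $\tilde O$ hides polylogarithmic factors in $T$, $d$, $\log N$, $1/\beta$ and, for approximate DP, $1/\delta$.

### 2.1 Privacy Mechanisms

Let $P,P'$ be the laws of the entire output on two loss sequences that differ in one round. An algorithm is *$\varepsilon$-DP* if always $P\le e^\varepsilon P'$. It is *$\rho$-zCDP* if always $D_a(P\|P')\le a\rho$ for every Rényi order $a\ge1$. The latter implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. We use the following standard facts [8, 14].

- **(P1)** Laplace noise of scale $b$ on a statistic of $\ell_1$-sensitivity $\Delta$ is $(\Delta/b)$-DP. Gaussian noise of standard deviation $b$ on a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2b^2)$-zCDP.
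- **(P2)** Both notions survive post-processing, and their parameters add under adaptive composition. An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
- **(P3)** Under $\rho$-zCDP, inputs that differ in $n$ rounds give output laws with KL divergence at most $n^2\rho$.
- **(P4)** *AboveThreshold* adds Laplace noise of scale $b/2$ to a threshold and fresh Laplace noise of scale $b$ to each query. It stops at the first noisy query that reaches the noisy threshold. For queries of sensitivity $2$ it is $(8/b)$-DP.

## 3 Problem Formulation

**Problem 3.1 (High-probability private regret).** Given a privacy level and $\beta>0$, find the smallest $R$ such that some private algorithm has $\Pr[\mathrm{Reg}>R]\le\beta$ on every loss sequence.

We work with a regularizer $\psi$ and its potential $\Phi(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\psi(x)\}$.

**Assumption 3.2 (Geometry).** The set $\mathcal X$ lies in the Euclidean unit ball. The function $\psi$ is continuous and $1$-strongly convex on $\mathcal X$ for a norm $\|\cdot\|\ge\|\cdot\|_2$. The losses satisfy $\|\ell_t\|_*\le1$.

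It follows that $\Phi$ is convex, that $\nabla\Phi\in\mathcal X$, and that $\Phi$ is $1$-smooth for both $\|\cdot\|_*$ and $\|\cdot\|_2$. The assumption covers the ball with $\psi=\frac12\|\cdot\|_2^2$ and the simplex with negative entropy.

**Assumption 3.3 (Noise).** Each window $I$ has its own vector $z_I\in\mathbb R^d$. All coordinates are independent. Either all are standard Gaussian, or all are Laplace with scale $1$.

**Example 3.4 (DP-FTRL).** With stepsize $\gamma$ and a noise process $(Z_t)$ independent of the losses, play

$$x_t=\nabla\Phi\Big(-\gamma\Big(\sum_{s<t}\ell_s+Z_t\Big)\Big).\tag{1}$$

Every Gaussian matrix factorization mechanism for prefix sums gives a method of this form. The choice $Z_t=\sigma\sum_{I\ni t}z_I$ is tree aggregation, padded as in [2] so that all $Z_t$ have the same law.

**Example 3.5 (Restarted DP-FTRL).** Our method also includes the average of $H+1$ prefix sums, each restarted at the boundaries of one level:

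$$x_t=\nabla\Phi\Bigg(-\gamma\sum_{s<t}\ell_s+\gamma\sum_{I\ni t}\Big(\sigma z_I-\frac1{H+1}\sum_{s\in I,\ s<t}\ell_s\Big)\Bigg).\tag{2}$$

If the smallest window containing $s$ and $t$ has level $j$, then $\ell_s$ enters (2) with stepsize

$$\gamma_j=\gamma\Big(2-\frac{j}{H+1}\Big).$$

We use this notation for $0\le j\le H+1$, so that $\gamma_0=2\gamma$ and $\gamma_{H+1}=\gamma$.

## 4 Deriving High-Probability Regret Bounds

We first identify the obstacle for (1), and then show how (2) removes it.

### 4.1 Fluctuations of DP-FTRL

Take $\mathcal X=[-1,1]$ and $\psi(x)=x^2/2$, so that $\nabla\Phi$ is the projection onto $\mathcal X$.

**Proposition 4.1.** *Let $(Z_t)$ be any centered Gaussian process for which the noisy prefix sums in (1) are $\rho$-zCDP. Suppose that $\gamma\le1/2$ and $\Pr[\max_t|\gamma Z_t|>1/2]\le1/20$. Then on some fixed loss sequence, with probability at least $1/10$,*

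$$\mathrm{Reg}\ge\tfrac14\min\{T,(T/\rho)^{1/3}\}.$$

The proof is in Appendix A. The hypothesis says that the noise alone is unlikely to push the iterate to the boundary. It holds for tree aggregation with a stepsize that gives expected regret $\tilde O(\sqrt T+1/\sqrt\rho)$. For $\rho=1/T$, that algorithm has expected regret $\tilde O(\sqrt T)$, yet its regret is at least $T^{2/3}/4$ with probability at least $1/10$.

**Why restarts help.** Write $G_I=-\sum_{t\in I}\ell_t$. If the projection is never active, expanding the squares in (2) gives

$$\sum_t\ell_tx_t=\gamma\sum_t\ell_t^2-\frac\gamma2G_{[T]}^2-\sum_I\Big(\gamma\sigma G_Iz_I+\frac{\gamma}{2(H+1)}G_I^2\Big).$$

The noise of a window has variance proportional to $G_I^2$. The restarted sum on that window earns a gain that is also proportional to $G_I^2$. Tree-based DP-FTRL has the noise term without the gain.

### 4.2 Main Results and Analytic Techniques

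For a general potential there is no such identity, and we use virtual sequences instead. At the start of a window, restart a noise-free, continuous-time learner at the real dual state $\theta$. With potential $\Psi$ and stepsize $a$, its reward on the window is

$$D_{\Psi,a}(\theta;G_I)=\int_0^1\langle\nabla\Psi(\theta+saG_I),G_I\rangle\,ds=\frac{\Psi(\theta+aG_I)-\Psi(\theta)}a.\tag{3}$$

Noise that is constant on the window only shifts $\theta$. The gradient of (3) in $\theta$ is proportional to the displacement of the virtual iterate. Raising $a$ increases (3) by at least a multiple of the *squared* displacement. A small increase of the stepsize therefore pays for the fluctuation of one level of noise. We repeat this over all levels.

**Theorem 4.2 (exponential moment).** *Suppose Assumptions 3.2 and 3.3 hold and $T=2^H$ with $H\ge0$. Let $\bar z$ be a sum of $H+1$ independent copies of $z_I$. Let $\nu>0$ satisfy*

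$$\frac1\nu\ge8(H+1)\gamma\sigma^2\ \ \text{(Gaussian)},\qquad \frac1\nu\ge72(H+1)\gamma\sigma^2+18\sigma\ \ \text{(Laplace)}.$$

*Then for every loss sequence and every $u\in\mathcal X$, method (2) satisfies*

$$\mathbb E\,e^{\nu(\mathrm{Reg}(u)-R(u))}\le1,\qquad R(u)=\gamma T+\frac{\psi(u)+\mathbb E\,\Phi(\gamma\sigma\bar z)}\gamma.$$

*Suppose any two admissible loss vectors are within $\Delta_p$ in $\ell_p$. Then the method is $(2H\Delta_2^2/\sigma^2)$-zCDP with Gaussian noise and $(2H\Delta_1/\sigma)$-DP with Laplace noise.*

**Theorem 4.3 (Euclidean ball).** *Let $\mathcal X$ be the unit ball and $\|\ell_t\|_2\le1$.*

*(a) For every $\rho>0$ and $\beta\in(0,1)$, an instance of (2) is $\rho$-zCDP and, with probability at least $1-\beta$,*

$$\mathrm{Reg}\le\sqrt{2T+\frac{8H(H+1)\,(d+16\ln(1/\beta))}\rho}.$$

*(b) Let $\beta\le2^{-8}$. If a $\rho$-zCDP algorithm has $\Pr[\mathrm{Reg}>R]\le\beta$ on every loss sequence, then*

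$$R=\Omega\Bigg(\min\Bigg\{T,\ \sqrt T+\sqrt{\frac{d+\ln(1/\beta)}\rho}\Bigg\}\Bigg).$$

Both theorems are proved in Appendix B. The bound in (a) has two parts. The non-private part carries no logarithm and does not depend on $\beta$. In the privacy part, the confidence level adds to the dimension instead of multiplying it.

## 5 Finding the Best of Many Experts

Applied directly to $N$ experts, (2) needs noise that is polynomial in $N$. We apply it instead to a small pool that is built privately as the losses arrive.

**Theorem 5.1 (experts).** *Let $N\ge2$, $\beta\le1/2$ and $\varepsilon,\rho\le1$. Put $K=\lfloor\log_2N\rfloor+1$ and $\iota=\ln(TK/\beta)$. There are algorithms that, on every loss sequence and with probability at least $1-\beta$, have regret*

$$O\Big(\iota^2\sqrt{T\log N}+\iota^8\,\frac{\log^2N}\varepsilon\Big)\quad\text{under $\varepsilon$-DP},$$

$$O\Big(\iota^2\sqrt{T\log N}+\iota^6\,\frac{\log^{3/2}N}{\sqrt\rho}\Big)\quad\text{under $\rho$-zCDP}.$$

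A set of diameter $1$ in $\mathbb R^d$ has a $(1/T)$-net of at most $(3T)^d$ points. Using these points as experts gives the following.

**Corollary 5.2 (Lipschitz losses).** *Consider $1$-Lipschitz losses with values in $[0,1]$, not necessarily convex, on a set of diameter at most $1$ in $\mathbb R^d$. With probability $1-\beta$, regret $\tilde O(\sqrt{dT}+d^2/\varepsilon)$ is attainable under $\varepsilon$-DP, and regret $\tilde O(\sqrt{dT}+d^{3/2}/\sqrt\rho)$ under $\rho$-zCDP.*

The algorithm has two parts, which we now describe. The proofs are in Appendix C.

**Building the pool.** The inputs are a switching cost $\lambda>0$ and a noise scale $b>0$. Set

$$q=2H+2,\qquad n=\lceil\log_2(9K/\beta)\rceil,\qquad m=2qn,\qquad M=6mK+1,$$

$$\alpha=4b\ln(16mT2^n),\qquad \Gamma=\alpha+2q\lambda+2.$$

There are stages $0,\dots,K$, which run in parallel. Stage $0$ holds expert $1$ from the start. An expert admitted after round $t$ is available from round $t+1$.

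A *$k$-route* chooses, in each round, an expert that is available from one of the stages $0,\dots,k$. Its cost is its total loss plus $\lambda$ for each switch. Let $V^k_t$ be the least cost of a $k$-route over rounds $1,\dots,t$, with $V_0^k=0$, and let

$$r^k_t(i)=V^k_t-L_t(i).$$

Stage $k\ge1$ proceeds as follows.

1. Before round $1$, draw $n$ independent subsets of $[N]$. Each contains every expert independently with probability $p_k=\min\{1,2q2^k/N\}$. Let $P_k$ be their union.
2. After round $t$, for each $i\in P_k$ not yet admitted by this stage, send the query $r^{k-1}_t(i)$ to AboveThreshold with threshold $(k-1)\Gamma+\alpha/2$.
3. When AboveThreshold stops, admit the queried expert and start a fresh instance. Halt the stage after $6m$ admissions.

The pool thus has $M$ *slots*. An empty slot copies expert $1$.

**Proposition 5.3.** *The pool is $(8M/b)$-DP and $(32M/b^2)$-zCDP. With probability at least $1-\beta/3$, we have $V^K_T\le\min_iL_T(i)+K\Gamma$.*

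**Tracking the pool.** Let $\Lambda=\ln(eMT^2)$. Layers $h=-1,0,\dots,H$ each output a distribution over the slots. Layer $-1$ always outputs the first slot.

On each window of level $h$, layer $h$ runs a fresh copy of (2) with horizon $2^h$, on the simplex with coordinates $0,\dots,M$. Coordinate $0$ stands for the output of layer $h-1$ and receives its mean loss. The other coordinates stand for the slots. The regularizer is

$$\psi(x)=\sum_{i=0}^Mx_i\ln x_i+\Lambda(1-x_0).$$

The layer outputs the resulting mixture. The learner plays the expert in a slot sampled from layer $H$.

**Proposition 5.4.** *Let $1/T\le\gamma\le1/(2\sigma\sqrt{H+1})$ and $\lambda=2H\Lambda/\gamma$. Fix slot losses in $[0,1]$ and a sequence of slots with $s$ switches. With probability at least $1-\beta/3$, the total mean loss of layer $H$ exceeds the loss of that sequence by at most*

$$(s+1)\lambda+(H+1)\Big(2\gamma T+\frac{27}\gamma\ln\frac{3(H+1)}\beta\Big).$$

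## 6 Conclusion

Against oblivious adversaries, the additive polylogarithmic cost of privacy holds with high probability, both for linear losses and for experts. The main ingredient is a restart on every time scale, which earns a gain proportional to the variance of the correlated noise.

Several questions remain. Theorem 4.3 leaves a factor of $\log T$ in the privacy term. We do not prove a matching lower bound for Theorem 5.1, and we have not optimized its powers of $\iota$. Corollary 5.2 takes time exponential in $d$ and makes no use of convexity. Bandit feedback would need a further idea, because the loss estimates then depend on the noise.

## A Why the Expected Regret Is Not Predictive

We prove Proposition 4.1. Let $h=\lfloor1/(2\gamma)\rfloor$, so that $1/4\le\gamma h\le1/2$. We use two loss sequences whose prefix sums stay in $[-h,h]$. Outside an event of probability $1/20$, the projection is then inactive and $x_t=-\gamma(\sum_{s<t}\ell_s+Z_t)$.

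**A single run of equal losses.** Let $h'=\min\{h,T\}$. Take $\ell_t=1$ for $t\le h'$ and $\ell_t=0$ afterwards. When the projection is inactive,

$$\mathrm{Reg}\ge h'/2-\gamma\sum_{t\le h'}Z_t.$$

By symmetry, $\mathrm{Reg}\ge h'/2$ with probability at least $1/2-1/20$. This proves the claim if $2h>T$.

**Many excursions.** Suppose $2h\le T$, and form $k=\lfloor T/(2h)\rfloor\ge T/(4h)$ consecutive blocks of length $2h$. Let $\chi^i$ equal $+1$ on the first half of block $i$, $-1$ on its second half, and $0$ elsewhere.

Consider the statistic $\sum_t\chi^i_t(\sum_{s<t}\ell_s+Z_t)$. Changing the $h$-th loss of block $i$ from $1$ to $-1$ shifts its mean by $2h$. The KL divergence between the two laws is at most $\rho$, so

$$\mathrm{Var}\langle\chi^i,Z\rangle\ge2h^2/\rho.$$

For uniform signs $\eta_i$, the variance of $\langle\sum_i\eta_i\chi^i,Z\rangle$ averages to $\sum_i\mathrm{Var}\langle\chi^i,Z\rangle$. Hence some fixed sequence $\ell=\sum_i\eta_i\chi^i$ satisfies

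$$\mathrm{Var}(\gamma\langle\ell,Z\rangle)\ge\frac{2k\gamma^2h^2}\rho\ge\frac T{32h\rho}.$$

These losses sum to zero. When the projection is inactive, this gives

$$\mathrm{Reg}=\frac\gamma2\sum_t\ell_t^2-\gamma\langle\ell,Z\rangle.$$

A centered Gaussian exceeds its standard deviation with probability above $0.15$. Thus $\mathrm{Reg}\ge\sqrt{T/(32h\rho)}$ with probability at least $1/10$.

**Combining the two sequences.** Apply $\max\{A,B\}\ge(AB^2)^{1/3}$ with $A=h/2$ and $B=\sqrt{T/(32h\rho)}$. The larger bound is at least $\frac14(T/\rho)^{1/3}$. ∎

## B Proofs of Main Results

### B.1 Useful Inequalities

If $\Psi$ is convex and $1$-smooth for $\|\cdot\|_2$, then

$$\tfrac12\|\nabla\Psi(y)-\nabla\Psi(y')\|_2^2\le\Psi(y)-\Psi(y')-\langle\nabla\Psi(y'),y-y'\rangle\le\tfrac12\|y-y'\|_2^2.\tag{4}$$

**Lemma B.1 (Maurey [22]).** *For a standard Gaussian vector $z$, let $w(v)=\|v\|_2^2/4$. For a vector $z$ of independent Laplace variables of scale $1$, let $w(v)=\sum_iU(v_i)$, where $U(x)=x^2/36$ for $|x|\le4$ and $U(x)=\frac29(|x|-2)$ otherwise. In both cases, every bounded continuous $\varphi$ satisfies*

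$$\mathbb E\exp\Big(\inf_v\{\varphi(z+v)+w(v)\}\Big)\cdot\mathbb E\,e^{-\varphi(z)}\le1.$$

The next lemma removes one level of noise in exchange for one decrease of the stepsize.

**Lemma B.2.** *Let $\Psi$ be convex and $1$-smooth for $\|\cdot\|_2$, with $\|\nabla\Psi\|_2\le1$. Let $0\le j\le H$, let $z$ be distributed as $z_I$, and let $\nu$ be as in Theorem 4.2. Then for all $\theta$ and $G$,*

$$\mathbb E\exp\big(-\nu D_{\Psi,\gamma_j}(\theta+\gamma\sigma z;G)\big)\le\exp\big(-\nu\,\mathbb E\,D_{\Psi,\gamma_{j+1}}(\theta+\gamma\sigma z;G)\big).$$

*Proof.* Write $a'=\gamma_j$, $a=\gamma_{j+1}$ and $\kappa=(a'-a)/a'$. Abbreviate $D_a(y)=D_{\Psi,a}(y;G)$. Fix $y$, and let

$$\delta=\nabla\Psi(y+aG)-\nabla\Psi(y)$$

be the displacement of the virtual iterate.

The left inequality in (4) gives $\langle\nabla\Psi(y+aG),G\rangle\ge D_a(y)+\|\delta\|_2^2/(2a)$. Convexity gives

$$\Psi(y+a'G)\ge\Psi(y+aG)+(a'-a)\langle\nabla\Psi(y+aG),G\rangle.$$

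Together, these yield

$$D_{a'}(y)\ge D_a(y)+\frac\kappa{2a}\|\delta\|_2^2.\tag{5}$$

Smoothness at $y+aG$ and convexity at $y$ give, for every shift $e$,

$$D_a(y+e)\le D_a(y)+\frac1a\langle\delta,e\rangle+\frac1{2a}\|e\|_2^2.\tag{6}$$

Subtract (5) from (6) and use $2\langle\delta,e\rangle\le\kappa\|\delta\|_2^2+\|e\|_2^2/\kappa$. Since $\kappa\le1$, $a'\le2a$ and $a'-a=\gamma/(H+1)$,

$$D_a(y+e)-D_{a'}(y)\le\frac{\|e\|_2^2}{a\kappa}\le\frac{2(H+1)}\gamma\|e\|_2^2.\tag{7}$$

Let $F(z)=D_a(\theta+\gamma\sigma z)$ and $F^+(z)=D_{a'}(\theta+\gamma\sigma z)$. We claim that

$$\nu\big(F(z+v)-F^+(z)\big)\le w(v)\qquad\text{for all }z,v.\tag{8}$$

In the Gaussian case, this is (7) with $e=\gamma\sigma v$.

In the Laplace case, write $v=v'+v''$, where $v'$ keeps the coordinates of absolute value at most $4$. Since $a\ge\gamma$, every partial derivative of $F$ is at most $2\sigma$ in absolute value. With (7), the left side of (8) is therefore at most

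$$2\nu(H+1)\gamma\sigma^2\|v'\|_2^2+2\nu\sigma\|v''\|_1\le\frac{\|v'\|_2^2}{36}+\frac{\|v''\|_1}9\le w(v).$$

Finally, apply Lemma B.1 to $\varphi=-\nu F$, which is bounded because $|F|\le\|G\|_2$. By (8), the infimum in that lemma is at least $-\nu F^+(z)$. Jensen's inequality then gives

$$\mathbb Ee^{-\nu F^+}\le\frac1{\mathbb Ee^{\nu F}}\le e^{-\nu\mathbb EF}.\qquad∎$$

### B.2 Proof of Theorem 4.2

**Restart states.** Define a state $\theta_I$ for each window, starting from $\theta_{[T]}=0$. If $I$ has level $j\ge1$, left half $I'$ and right half $I''$, set

$$\theta_{I'}=\theta_I+\gamma\sigma z_I,\qquad \theta_{I''}=\theta_I+\gamma\sigma z_I+\gamma_jG_{I'}.\tag{9}$$

Unrolling (9) shows that (2) is $x_t=\nabla\Phi(\theta_{\{t\}}+\gamma\sigma z_{\{t\}})$. Since the losses are fixed, $\theta_I$ depends only on the noise of windows that strictly contain $I$. The iterates in $I$ are functions of $\theta_I$ and of the noise of windows contained in $I$.

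Let $\Phi_0=\Phi$ and $\Phi_{j+1}(\theta)=\mathbb E\,\Phi_j(\theta+\gamma\sigma z)$. Each $\Phi_j$ is an average of translates of $\Phi$, so it satisfies the hypotheses of Lemma B.2. Put

$$X_I=\sum_{t\in I}\big(\gamma-\langle\ell_t,x_t\rangle\big).$$

We show by induction on the level $j$ of $I$ that

$$\mathbb E[e^{-\nu X_I}\mid\theta_I,z_I]\le\exp\big(-\nu D_{\Phi_j,\gamma_j}(\theta_I+\gamma\sigma z_I;G_I)\big),\tag{10}$$

$$\mathbb E[e^{-\nu X_I}\mid\theta_I]\le\exp\big(-\nu D_{\Phi_{j+1},\gamma_{j+1}}(\theta_I;G_I)\big).\tag{11}$$

At every level, (11) follows from (10) by Lemma B.2. It remains to prove (10). Write $y=\theta_I+\gamma\sigma z_I$.

**Windows of one round.** Let $I=\{t\}$, so that $x_t=\nabla\Phi(y)$. Smoothness for $\|\cdot\|_*$ gives

$$D_{\Phi,\gamma_0}(y;-\ell_t)\le-\langle\ell_t,x_t\rangle+\gamma_0/2=X_I.$$

This is (10).

**Combining two halves.** Let $j\ge1$. Given $\theta_I$ and $z_I$, both states in (9) are fixed, and $X_{I'}$ and $X_{I''}$ are independent. Apply (11) at level $j-1$ to each half and multiply. The virtual rewards telescope:

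$$D_{\Phi_j,\gamma_j}(y;G_{I'})+D_{\Phi_j,\gamma_j}(y+\gamma_jG_{I'};G_{I''})=D_{\Phi_j,\gamma_j}(y;G_I).$$

This proves (10) at level $j$.

**The whole horizon.** Let $G=G_{[T]}$. The definition of $\Phi$ and $\mathbb E\bar z=0$ give $\Phi_{H+1}(\gamma G)\ge\gamma\langle G,u\rangle-\psi(u)$. Therefore

$$D_{\Phi_{H+1},\gamma}(0;G)\ge\langle G,u\rangle+\gamma T-R(u).$$

We also have $\mathrm{Reg}(u)=\langle G,u\rangle+\gamma T-X_{[T]}$. Inequality (11) for $I=[T]$ now gives the moment bound.

**Privacy.** For a right half $I''$ as in (9), let $c_{I''}=\gamma_jG_{I'}$. Let $c_I=0$ for all other windows. Then

$$x_t=\nabla\Phi\Big(\sum_{I\ni t}(c_I+\gamma\sigma z_I)\Big),$$

so the output is a post-processing of the vectors $c_I+\gamma\sigma z_I$. One loss affects at most $H$ of the $c_I$, each by at most $2\gamma\Delta_p$ in $\ell_p$. The claim follows from (P1). ∎

### B.3 Proof of Theorem 4.3

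**Upper bound.** Take $\psi=\frac12\|\cdot\|_2^2$ and Gaussian noise with $\sigma^2=8H/\rho$. Since $\Delta_2=2$, the method is $\rho$-zCDP.

We have $\psi\le1/2$ and $\Phi(\theta)\le\|\theta\|_2^2/2$. Apply Theorem 4.2 and Markov's inequality to the best comparator, which is not random. With probability at least $1-\beta$,

$$\mathrm{Reg}\le\frac1{2\gamma}+\gamma\Big(T+(H+1)\sigma^2\Big(\frac d2+8\ln\frac1\beta\Big)\Big).$$

Minimizing over $\gamma$ gives (a).

**Lower bound without privacy.** Let $\ell_t=\eta_te_1$ with independent uniform signs. Then

$$\mathrm{Reg}=\Big|\sum_t\eta_t\Big|+\sum_t\eta_t\langle e_1,x_t\rangle.$$

The second sum is a martingale. By Khintchine's inequality, the mean $\mu$ of the regret is at least $\sqrt{T/2}$. Its second moment is at most $4T$. Cauchy–Schwarz gives

$$\mu\le\mu/2+\sqrt{4T\Pr[\mathrm{Reg}>\mu/2]},$$

so $\Pr[\mathrm{Reg}>\mu/2]\ge1/32>\beta$. The same holds for some fixed choice of signs. Hence $R\ge\sqrt{T/8}\ge1/2$.

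**Lower bound from privacy.** Let $k=\lceil2R\rceil\le4R$. If $k>T$ we are done, so assume $k\le T$. Let $\bar x$ be the average of the first $k$ decisions, and let $A_v$ be the event $\langle v,\bar x\rangle\ge1/2$. Let $P_0$ be the output law on zero losses.

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. By symmetry and Hoeffding's inequality, the average of $P_0(A_v)$ is at most $\min\{1/2,e^{-d/8}\}$. Fix a $v$ for which this bound holds.

Let $P_v$ be the output law when $\ell_t=-v$ for $t\le k$ and $\ell_t=0$ afterwards. The regret on this sequence is $k(1-\langle v,\bar x\rangle)$, so $P_v(A_v)\ge1-\beta$.

We use the inequality $\mathrm{KL}(P\|Q)\ge P(A)\ln(1/Q(A))-\ln2$ in both directions, once for $A_v$ and once for its complement. By (P3),

$$2k^2\rho\ge\frac d{16}+\frac12\ln\frac1\beta-2\ln2\ge\frac{d+\ln(1/\beta)}{16}.$$

Since $R\ge k/4$, this proves (b). ∎

## C Proofs for Prediction from Experts

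### C.1 Few Sequences Can Beat All the Others

Let $P$ be a finite indexed family of loss sequences in $[0,1]^T$. Let $W_t(P)$ be the least loss over rounds $1,\dots,t$ of a path that follows members of $P$ on at most $q$ consecutive segments. We set $W_t(\emptyset)=\infty$. A sequence $i$ with cumulative losses $L_t(i)$ *beats* $P$ if $L_t(i)<W_t(P)-1$ for some $t\in[T]$.

**Lemma C.1.** *At most $q$ members $i\in P$ beat $P\setminus\{i\}$.*

*Proof.* Suppose that $q+1$ members do. Label them $1,\dots,q+1$ so that their witnessing times satisfy $t_1\le\dots\le t_{q+1}$, and put $t_0=0$.

Let $a_j=L_{t_j}(j)$. Let $\pi_j$ be the loss up to $t_j$ of the path that follows member $l$ on $(t_{l-1},t_l]$ for each $l\le j$. Set $a_0=\pi_0=0$ and $u_j=a_j-\pi_j$, so that $u_0=u_1=0$. From $\pi_{j+1}=\pi_j+a_{j+1}-L_{t_j}(j+1)$ we get

$$u_{j+1}=u_j+L_{t_j}(j+1)-a_j.\tag{12}$$

Fix $1\le j\le q$. Follow the same path until $t_{j-1}$, and then follow member $j+1$ until $t_j$. This path avoids member $j$ and has at most $q$ segments. Hence

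$$\pi_{j-1}+L_{t_j}(j+1)-L_{t_{j-1}}(j+1)>a_j+1.$$

We also have $L_{t_{j-1}}(j+1)\ge a_{j-1}$. For $j=1$ both sides are zero. For $j\ge2$ it holds because member $j-1$ beats the constant path $j+1$ at time $t_{j-1}$. Substituting both inequalities in (12) gives

$$u_{j+1}\ge u_j+u_{j-1}+1.$$

Thus $(u_j)$ is nondecreasing and $u_{j+1}+1\ge2(u_{j-1}+1)$. It follows that $u_{q+1}+1\ge2^{q/2}=2T$. But $u_{q+1}\le T$ and $T\ge2$, which is a contradiction. ∎

**Lemma C.2.** *Sample $P$ from a fixed finite family by keeping each member independently with probability $p$. The expected number of members that beat $P$ is at most $q/p$, and it is zero if $p=1$.*

*Proof.* Let $E_i$ be the event that $i$ beats $P\setminus\{i\}$. It is independent of the event $i\in P$, so Lemma C.1 gives $p\sum_i\Pr[E_i]\le q$. A member that beats $P$ lies outside $P$, and hence satisfies $E_i$. ∎

### C.2 Proof of Proposition 5.3

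**Useful facts about the route costs.**

1. We have $V^k_t\le V^{k-1}_t$, because more routes are allowed.
2. We have $0\le V^k_t-V^k_{t-1}\le1$, by truncating or extending an optimal route.
3. For $s<t$, some $k$-route over $(s,t]$ has cost at most $V^k_t-V^k_s$. Indeed, the first $s$ rounds of an optimal route for $t$ cost at least $V^k_s$.
4. For fixed admissions, changing one loss vector changes $V^k_t$ by at most $1$.

**Privacy.** A stage depends only on the losses, on its own randomness and on lower stages. We may therefore compose the stages in increasing order. Given the admissions of the lower stages, the queries have sensitivity $2$ by fact 4. There are at most $6mK\le M$ instances of AboveThreshold. The privacy claims follow from (P4) and (P2).

**The invariant.** Let

$$S_k=\{i\in[N]:\max_tr^k_t(i)>k\Gamma\}.$$

Clearly $|S_0|\le N$. Condition on the stages below $k$, and assume that $|S_j|\le N2^{-j}$ for all $j<k$. We show that $|S_k|\le N2^{-k}$, except with probability $3\cdot2^{-n}$.

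This suffices. It gives $S_K=\emptyset$ except with probability $3K2^{-n}\le\beta/3$, and $S_K=\emptyset$ implies the proposition.

**Admissions are accurate.** Draw in advance the noise for all $6m$ thresholds and for all pairs $(t,i)$. Each expert lies in $P_k$ independently, with probability at most $m2^k/N$. Put $\zeta=e^{-\alpha/(4b)}=2^{-n}/(16mT)$. We exclude four events.

- *The set $P_k\cap S_{k-1}$ has at least $6m$ elements.* Its mean size is at most $2m$. By Chernoff's bound, the probability is at most $e^{2m(e-1)-6m}\le2^{-n}$.
- *Some threshold noise exceeds $\alpha/4$ in absolute value.* The probability is at most $6m\zeta$.
- *Some query noise of an expert in $P_k\cap S_{k-1}$ exceeds $\alpha/4$ in absolute value.* The probability is at most $2mT\zeta$.
- *Some noisy query of an expert in $P_k\setminus S_{k-1}$ reaches $(k-1)\Gamma+\alpha/4$.* We bound this probability next.

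For $i\notin S_{k-1}$, define its rank as the least $j\in\{0,\dots,k-1\}$ with $\max_tr^{k-1}_t(i)\le j\Gamma$. By fact 1, an expert of rank $j\ge1$ lies in $S_{j-1}$. So at most $N2^{1-j}$ experts have rank $j$, and this also holds for $j=0$.

To cause the fourth event, an expert of rank $j$ needs query noise of at least $\alpha/4+(k-1-j)\Gamma$. Since $\Gamma\ge b\ln4$, the probability of that event is at most

$$\sum_{j=0}^{k-1}N2^{1-j}\cdot\frac{m2^k}N\cdot T\zeta\,4^{-(k-1-j)}\le8mT\zeta.$$

This geometric decay is the reason $\alpha$ needs no factor of $\log N$ beyond the one in $b$.

The four probabilities sum to at most $2\cdot2^{-n}$. Outside these events, only experts in $P_k\cap S_{k-1}$ are admitted, and the stage never halts.

Let $s_i$ be the first round with $r^{k-1}_t(i)\ge(k-1)\Gamma+\alpha$, or $\infty$ if there is none. If $i\in P_k$ and $s_i<\infty$, then $i\in S_{k-1}$, and its noisy query after round $s_i$ would reach the noisy threshold. Hence every such $i$ is available from round $s_i+1$ at the latest.

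**Spliced sequences.** For each expert $i\in[N]$, define

$$\tilde L_t(i)=\begin{cases}V^{k-1}_t,&t\le s_i,\\ V^{k-1}_{s_i}+L_t(i)-L_{s_i}(i),&t>s_i.\end{cases}$$

By fact 2, these are the cumulative losses of sequences in $[0,1]^T$. They are determined by the lower stages. Moreover, $r^{k-1}_t(i)$ starts at $0$ and grows by at most $1$ per round, so

$$\tilde L_t(i)-L_t(i)=r^{k-1}_{\min\{t,s_i\}}(i)\le(k-1)\Gamma+\alpha+1.\tag{13}$$

Apply Lemma C.2 to this family. By Markov's inequality, each of the $n$ subsets drawn by stage $k$ is beaten by more than $N2^{-k}$ spliced sequences with probability at most $1/2$. Except with probability $2^{-n}$, one of these subsets $P\subseteq P_k$ is therefore beaten by at most $N2^{-k}$ of them.

**Turning paths into routes.** Take a path through the spliced sequences of $P$ that attains $W_t(P)$. Split each segment that follows $i$ at time $s_i$.

- The part after $s_i$ follows expert $i$, which is available by then.
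- The part up to $s_i$ accumulates increments of $V^{k-1}$. By fact 3, it can be replaced by a $(k-1)$-route of no greater cost.

There are at most $2q$ parts, and each junction costs at most $\lambda$. Hence $V^k_t\le W_t(P)+2q\lambda$ for every $t$.

If the spliced sequence of $i$ does not beat $P$, then (13) gives, for all $t$,

$$V^k_t\le\tilde L_t(i)+1+2q\lambda\le L_t(i)+k\Gamma.$$

So $i\notin S_k$. This proves $|S_k|\le N2^{-k}$. ∎

### C.3 Proof of Proposition 5.4

**One window.** The regularizer is $1$-strongly convex for $\|\cdot\|_1$, with $\psi(e_0)=0$ and $\psi(e_i)=\Lambda$ for $i\ge1$. Its potential satisfies

$$\Phi(\theta)=\ln\Big(e^{\theta_0}+e^{-\Lambda}\sum_{i\ge1}e^{\theta_i}\Big)\le\theta_0+e^{-\Lambda}\sum_{i\ge1}e^{\theta_i-\theta_0}.$$

For both noise distributions, one coordinate $\xi$ satisfies $\mathbb Ee^{a\xi}\le e^{2a^2}$ whenever $|a|\le1/2$. The assumptions on $\gamma$ then give

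$$\mathbb E\,\Phi(\gamma\sigma\bar z)\le e^{-\Lambda}M\,e^{4(H+1)\gamma^2\sigma^2}\le T^{-2}\le\gamma^2.$$

They also give $72(H+1)\gamma\sigma^2+18\sigma\le27/\gamma$. So Theorem 4.2 applies to the copy run on any window $J$, with

$$\nu=\gamma/27,\qquad R(e_0)\le2\gamma|J|,\qquad R(e_i)\le2\gamma|J|+\Lambda/\gamma.$$

**One layer.** Split each of the $s+1$ segments of the comparison sequence into at most $2H$ windows, which we call pieces. The pieces partition $[T]$. Let $n_h$ be the number of pieces of level $h$. Let $E_h$ be the set of rounds whose piece has level at most $h$, so that $E_{-1}=\emptyset$ and $E_H=[T]$.

The set $E_h$ is a union of windows of level $h$. Exactly $n_h$ of these are pieces, and the others have union $E_{h-1}$. On each piece, compare layer $h$ with the slot used there. On the other windows, compare it with coordinate $0$.

Condition on the lower layers. The losses seen by layer $h$ are then fixed, and its windows use independent noise. We may therefore multiply their moment bounds and apply Markov's inequality once.

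Let $y^h_t$ be the mean loss of layer $h$, and let $y^*_t$ be the loss of the comparison sequence. Except with probability $\beta/(3(H+1))$,

$$\sum_{t\in E_h}y^h_t\le\sum_{t\in E_{h-1}}y^{h-1}_t+\sum_{t\in E_h\setminus E_{h-1}}y^*_t+\frac{n_h\Lambda}\gamma+2\gamma T+\frac{27}\gamma\ln\frac{3(H+1)}\beta.$$

**Combining the layers.** Sum over $h=0,\dots,H$. The losses of the intermediate layers cancel, and $\sum_hn_h\le2H(s+1)$. This gives the stated bound. ∎

### C.4 Proof of Theorem 5.1

**Parameters.** Let $Q=4H(H+1)(M+1)$. For $\varepsilon$-DP, use Laplace noise in the layers with $\sigma=Q/\varepsilon$. For $\rho$-zCDP, use Gaussian noise with $\sigma=\sqrt{Q/\rho}$. In both cases set

$$b=3\sigma,\qquad \frac1\gamma=\max\Big\{2\sigma\sqrt{H+1},\ \frac1\iota\sqrt{\frac TK}\Big\},\qquad \lambda=\frac{2H\Lambda}\gamma.$$

**Privacy.** Since $Q\ge8(M+1)$, Proposition 5.3 shows that the pool uses at most half of the privacy budget.

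Given the pool and the outputs of the lower layers, the loss vector of a layer in round $t$ depends only on $\ell_t$ and lies in $[0,1]^{M+1}$. It enters only one of that layer's copies of (2). Apply Theorem 4.2 with $\Delta_1=\Delta_2^2=M+1$, and compose over the $H+1$ layers. Together they use at most $\varepsilon/2$, respectively $\rho/2$. Sampling the played expert is post-processing.

**Regret.** We have

$$H,q,n,\Lambda=O(\iota),\qquad M=O(K\iota^2),\qquad Q=O(K\iota^4),\qquad \alpha=O(\sigma\iota).$$

If $\gamma<1/T$, then $2\sigma\sqrt{H+1}>T$, and the claim follows from $\mathrm{Reg}\le T$. So assume $\gamma\ge1/T$.

The pool is independent of the noise in the layers, so we may condition on it. An optimal $K$-route is then a fixed sequence of experts. Assigning each expert to the slot that admitted it first gives a sequence of slots with the same loss and the same number of switches. Apply Proposition 5.4 to this sequence and Proposition 5.3 to its cost.

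Given the outputs of layer $H$, the played experts are independent, so Hoeffding's inequality controls the sampling. With probability at least $1-\beta$, the regret is at most

$$K\Gamma+\lambda+(H+1)\Big(2\gamma T+\frac{27}\gamma\ln\frac{3(H+1)}\beta\Big)+\sqrt{\frac T2\ln\frac3\beta}.$$

This expression is

$$O\Big(\frac{K\iota^3}\gamma+K\sigma\iota+\iota\gamma T+\sqrt{T\iota}\Big)=O\big(\iota^2\sqrt{TK}+K\iota^{7/2}\sigma\big).$$

Finally, $\sigma=O(K\iota^4/\varepsilon)$ under $\varepsilon$-DP and $\sigma=O(\iota^2\sqrt{K/\rho})$ under $\rho$-zCDP. Since $K=O(\log N)$, both bounds follow. ∎
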